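# Impact of Computation in Integral Reinforcement Learning: Global Convergence at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral reinforcement learning (IntRL) evaluates a policy by integrating the utility over time windows in which the state is seen at only $N$ evenly spaced instants. Cao and Pan (2024) bounded the resulting value error by $O(N^{-b})$ for Bayesian quadrature with a Matérn kernel of smoothness $b$. Their bound is local, assumes excitation at every iteration, and neglects the approximation error of every iterate. We improve both its scope and its rate. When the state can be reset, we construct a start-up procedure after which IntRL converges with no admissible initial policy and no excitation hypothesis. The cost of the start-up does not depend on $N$, and only the approximation error of the optimal value function enters the bound. When that error is zero, we show that the unmodified quadrature rule gives root-mean-square value error $O(M^{-b-1/2})$ over the sample sizes $M\le N<2M$. Under a growth condition on the utility, the mean excess cost of the controller is $O(M^{-2b-1})$. Finally, we prove that the exponents $b$ for a prescribed sample size and $b+1/2$ for a random one are optimal among all learners that use a bounded number of windows on a common sampling grid.

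## 1 Introduction

A physical system evolves in continuous time, while its sensors report the state at a fixed frequency. IntRL (Vrabie & Lewis, 2009) is a basic method for controlling such a system when its internal dynamics is unknown. It runs policy iteration (PI), whose policy evaluation (PEV) step rests on

$$V^u(x(t))=\xi+V^u(x(t+\Delta T)),\qquad \xi=\int_t^{t+\Delta T}l(x(s),u(x(s)))\,ds. \tag{1}$$

Here $l$ is the utility and $V^u$ is the value of the policy $u$. The learner has $N$ samples of the integrand and must replace $\xi$ by a quadrature rule.

Cao and Pan (2024) quantified the effect of this replacement by treating PI as an inexact Newton method for the Hamilton–Jacobi–Bellman (HJB) equation. Their Theorem 3 bounds the value error by a multiple of the quadrature error plus a Newton transient. For Bayesian quadrature (BQ) and integrands in the Sobolev space $W_2^b$, their Corollary 1 gives the rate $O(N^{-b})$. The theorem requires Kantorovich-type conditions around the initial value function, uniformly well-conditioned data matrices, and a basis that represents every iterate. It does not say whether the rate can be improved.

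Other work addresses parts of these questions. For linear-quadratic problems, Pang et al. (2022) prove robustness of PI from any stabilizing gain. Yao and Zhu (2026) treat discounted linear-quadratic problems with noisy samples. They obtain quadratic convergence and a first-order discretization error, given a stabilizing gain and a coverage condition. Yao et al. (2026) treat discounted, uniformly elliptic diffusions, and Mou and Zhu (2024) give high-order schemes for evaluating a fixed policy. For deterministic nonlinear systems, Guo and Zhao (2021) relax initial admissibility but keep persistent excitation, and Vu and Doan (2026) initialize IntRL from an identified Koopman model. We know of no earlier sampling-rate theorem for nonlinear IntRL that dispenses with both hypotheses, and of no matching lower bound.

This paper makes three contributions. **(1)** We give a start-up procedure that finds an initial value function and exciting initial states from a bounded number of coarsely sampled windows. This makes the convergence global, and the analysis allows approximation error. **(2)** We show that, for each fixed system, the squared computational errors of IntRL *summed* over $M\le N<2M$ are $O(M^{-2b})$. The earlier result gives this bound for each term separately. The gain of half an order holds for the algorithm of Cao and Pan itself. **(3)** We prove matching lower bounds against adaptive, randomized learners that observe the samples exactly.

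Section 2 sets up the problem, Section 3 states the results, and Section 4 applies them to two standard tasks. Section 5 discusses their limits. All proofs are in the appendix.

## 2 Problem Formulation

Consider the system and cost

$$\dot x=f(x)+g(x)u,\qquad J(x_0,u)=\int_0^\infty l(x,u)\,dt,\qquad l(x,u)=q(x)+u^\top R(x)u,$$

on a compact set $\Omega\subset\mathbb R^{n_x}$ containing the origin. The internal dynamics $f$ is unknown and locally Lipschitz, with $f(0)=0$. The function $q$ and the symmetric matrix $R$ are positive definite on $\Omega$. As usual, the optimal value function $V^*$ is taken to be continuous and positive definite. The HJB operator is

$$G(V)=\nabla V^\top f-\tfrac14\nabla V^\top gR^{-1}g^\top\nabla V+q.$$

Let $\phi=(\phi_1,\dots,\phi_{n_\phi})^\top$ be a basis with $\phi(0)=0$ and Jacobian $\nabla\phi$. Put

$$V_\omega=\omega^\top\phi,\qquad u_\omega=-\tfrac12R^{-1}g^\top\nabla V_\omega,\qquad S=\tfrac14\nabla\phi\,gR^{-1}g^\top\nabla\phi^\top\succeq0.$$

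Then $l(x,u_\nu(x))=q(x)+\nu^\top S(x)\nu$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm.

**Assumption 1 (Regularity and Approximation).** *Near $\Omega$, the functions $g,q,R,\nabla\phi$ are of class $C^2$. On $\Omega$, $f$ has Lipschitz constant at most $L$. An unknown parameter $\omega^*$ with $|\omega^*|\le B$ is fixed, and its approximation error is*

$$\eta:=\|V_{\omega^*}-V^*\|_\infty+\|G(V_{\omega^*})\|_\infty .$$

Thus $\eta=0$ when $V^*=V_{\omega^*}$ solves the HJB equation. Nothing is assumed about the values of other policies.

A *window* with policy $u_\nu$, where $|\nu|\le B+1$, is a solution $x:[0,\Delta T]\to\Omega$ of $\dot x=f+gu_\nu$.

**Assumption 2 (Smoothness of the Integrand).** *For an integer $b\ge2$ and every window, $q(x(\cdot))$ and the entries of $S(x(\cdot))$ have norm at most $L$ in $W_2^b(0,\Delta T)$.*

This holds for a suitable $L$ if $f\in C^{b-1}$ and $g,q,R,\nabla\phi\in C^b$ near $\Omega$.

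To each window we attach

$$\theta=\phi(x(0))-\phi(x(\Delta T)),\qquad \xi=\int_0^{\Delta T}l(x,u_\nu(x))\,dt,\qquad D=\int_0^{\Delta T}S(x)\,dt,$$

and the residual

$$r(\omega)=\xi-\theta^\top\omega-(\omega-\nu)^\top D(\omega-\nu). \tag{2}$$

Let $Q_N$ be BQ on $N$ evenly spaced nodes of $[0,\Delta T]$, endpoints included. That is, $Q_NF$ is the integral of the kernel interpolant of $F$. We use the Matérn kernel of Cao and Pan, with a fixed length scale $\rho$. Its Fourier transform is proportional to $(1+\rho^2\zeta^2)^{-b}$. Replacing the integrals by $Q_N$ gives the computable quantities $\hat\xi$, $\hat D$ and $\hat r$.

A *design* is a list $(x_k,T_k)_{k=1}^m$. Under $u_\nu$, its $k$th window is the part $[T_k,T_k+\Delta T]$ of the trajectory starting at $x_k$. Consecutive windows of one trajectory are a special case. Let $\Theta(\nu)$ be the matrix with rows $\theta_k^\top$.

At iteration $i$, the design is run under a policy $u_{\nu^{(i)}}$. With $\hat r=(\hat r_k)_{k\le m}$, the update is

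$$\hat\omega^{(i+1)}=\hat\omega^{(i)}+A_i^{+}\,\hat r(\hat\omega^{(i)}),\qquad A_i=-\partial_\omega\hat r(\hat\omega^{(i)}),\qquad \hat V^{(i)}=V_{\hat\omega^{(i)}}, \tag{3}$$

where $A_i^+$ is the pseudoinverse. We consider two versions.

- **On-policy IntRL:** $\nu^{(i)}=\hat\omega^{(i)}$. Then (3) is the least-squares solution of $\Theta(\hat\omega^{(i)})\,\omega=(\hat\xi_k)_k$. This is the algorithm analyzed by Cao and Pan.
- **Single-batch IntRL:** $\nu^{(i)}=\hat\omega^{(0)}$. The data are collected once and reused, as in off-policy adaptive dynamic programming (Jiang & Jiang, 2017).

**Definition 1 (Exciting Design).** *For $\sigma\in(0,1]$, a design is $\sigma$-exciting if the following hold. Whenever $|\nu-\omega^*|\le\sigma$, its $k$th trajectory stays in $\Omega$ up to time $T_k+\Delta T$. Moreover, $|\Theta(\omega^*)v|\ge\sigma|v|$ for all $v$.*

The global result constructs such a design under the following access model.

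**Assumption 3 (Resets).** *There are a known compact set $\Omega_0\subseteq\Omega$ and a known $c>0$ such that:*

1. *the state can be set to any point of $\Omega_0$, and from there every $u_\nu$ with $|\nu|\le B+1$ keeps it in $\Omega$ for time $\Delta T$;*
2. *$V^*\ge4c$ on $\Omega\setminus\Omega_0$;*
3. *$\sup\{|V_v(x)|:x\in\Omega,\ V^*(x)\le c\}\ge|v|/L$ for all $v$.*

Condition 1 holds for small $\Delta T$ if $\Omega_0$ lies in the interior of $\Omega$, and it does not require any policy to stabilize. Condition 2 holds for small $c$ if $\Omega_0$ is a neighborhood of the origin. Condition 3 quantifies linear independence of the basis on a sublevel set.

The *known data* are $\Omega,\Omega_0,g,q,R,\phi,\Delta T,b,\rho,B,L,c$. Unless stated otherwise, constants depend only on these, and $C$ may change from line to line.

We ask two questions. **(1)** Can the learner find its own initial value function and exciting design? **(2)** What is the best accuracy attainable from evenly spaced samples?

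## 3 Theoretical Analysis

### 3.1 Global Convergence Analysis of PI

The link between PI and Newton's method goes back to Kleinman (1968). We use it in parameter space, where no differential operator has to be inverted.

**Lemma 1 (Residuals and the PI Step).** *For every window and every $\omega$,*

$$r(\omega)=\int_0^{\Delta T}G(V_\omega)(x(t))\,dt.$$

*In particular, $|r(\omega^*)|\le\eta\Delta T$. If $A_i$ has full column rank and $e=\hat\omega^{(i)}-\omega^*$, then*

$$\hat\omega^{(i+1)}-\omega^*=A_i^+\big(\hat r_k(\omega^*)+e^\top\hat D_ke\big)_{k\le m}. \tag{4}$$

The proof is in Appendix A. Yao and Zhu (2026) use a related error identity in the linear-quadratic case.

By Lemma 1, a window with a large residual refutes a candidate $\omega$. The difficulty is to locate such a window without knowing $f$. Set $\kappa=1+B\max_\Omega|\phi|$, and define

$$\mathcal W=\{\omega:\ |\omega|\le B,\ V_\omega\ge3c\text{ on }\Omega\setminus\Omega_0\},$$

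$$U_\omega=\kappa+\min\{V_\omega,3c\},\qquad \varrho(\omega,\nu)=\max_{\Omega}\frac{U_\omega}{U_\nu}.$$

For $\omega\in\mathcal W$ we have $1\le U_\omega\le2\kappa$. None of these objects depends on $f$.

**Lemma 2 (A Window That Refutes One of Two Candidates).** *Under Assumptions 1 and 3, for each $\varepsilon\in(0,1]$ there is a constant $\gamma=\gamma(\varepsilon)>0$ with the following property. Let $\omega,\nu\in\mathcal W$ satisfy $\varrho(\omega,\nu)\ge1+\varepsilon$, and let $x_0$ maximize $U_\omega/U_\nu$. Then $x_0\in\Omega_0$, and the window from $x_0$ with policy $u_\nu$ satisfies*

$$\max\{|r(\omega)|,|r(\nu)|\}\ge\gamma .$$

This comparison principle leads to a start-up procedure with parameters $\varepsilon,\tau,N_1,\sigma_1$.

**Step 1 (Elimination).** Start with the candidate set $\mathcal W$. While two remaining candidates satisfy $\varrho(\omega,\nu)\ge1+\varepsilon$, run the window of Lemma 2 with $N_1$ samples, and delete every $\omega'$ with $|\hat r(\omega')|>\tau$. At the end, let $\bar\omega$ be any remaining candidate.

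**Step 2 (Excitation).** Start with an empty design. While some unit vector $v$ satisfies $\sum_k(\theta_k^\top v)^2\le\sigma_1^2/2$ over the current design, choose a maximizer of $|V_v|/U_{\bar\omega}$ on $\{x\in\Omega:V_{\bar\omega}(x)\le5c/2\}$. Add this point to the design with $T_k=0$, and run $u_{\bar\omega}$ from it to obtain its $\theta_k$.

**Theorem 1 (Start-Up Without Admissibility or Excitation).** *Under Assumptions 1 and 3, there are constants $\sigma\in(0,1]$ and $\bar m$ with the following property. For every $\delta>0$ there are $\eta_1>0$, $m_1$ and parameters of the procedure, all depending only on $\delta$ and the known data, such that if $\eta\le\eta_1$, then:*

1. *the procedure stops after at most $m_1$ windows;*
2. *$|\bar\omega-\omega^*|\le\delta$;*
3. *the returned design is $\sigma$-exciting and has at most $\bar m$ windows.*

Lemma 2 and Theorem 1 are proved in Appendix B. The proof bounds the number of windows by $O(n_\phi^2)$ times a logarithm of the problem constants, so no grid of the state space is explored.

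Eliminating inconsistent value functions is an idea from discrete-time learning (Wen & Van Roy, 2013; see also Du et al., 2020). Our counting argument is the linear eluder-dimension argument of Russo and Van Roy (2013). The new ingredient is the choice of initial states. It makes one short window informative for an undiscounted problem, even under an unstable policy.

### 3.2 Computational Error Across Sample Sizes

Write $E_NF=\int_0^{\Delta T}F-Q_NF$. Let $\|F\|_{\rm Lip}$ be $\|F\|_\infty$ plus the Lipschitz constant of $F$.

**Theorem 2 (Square-Summed Error of BQ).** *There is $C=C(b,\rho,\Delta T)$ such that, for all integers $M,N\ge b+2$,*

$$\sum_{N'=M}^{2M-1}|E_{N'}F|^2\le CM^{-2b}\|F\|_{W_2^b}^2, \tag{5}$$

$$|Q_NF|\le C\|F\|_\infty,\qquad |E_NF|\le CN^{-1}\|F\|_{\rm Lip}. \tag{6}$$

The proof is in Appendix C. Up to a boundary term, $E_NF$ sees only the frequencies of $F^{(b)}$ that are multiples of the sampling frequency. A single integrand cannot be large at all sampling frequencies.

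The idea of gaining half an order by varying the number of nodes is due to Bakhvalov (1961). See Kritzer et al. (2019) for lattice rules, Goda et al. (2024) for a randomized trapezoidal rule, and Bandoni et al. (2026) for other randomized kernel rules. Estimate (5) concerns the unmodified Matérn weights and nonperiodic integrands. Estimates like (6) are known (Kanagawa et al., 2020), and we prove them for completeness.

### 3.3 Convergence Rate of IntRL

Theorem 2 does not apply directly to on-policy IntRL, because the policies, and hence the integrands, change with $N$. We use (6) to compare them with the integrands of one fixed policy. This gives the main result.

**Theorem 3 (Convergence Rate of IntRL).** *Let Assumptions 1 and 2 hold, and consider either version of IntRL.*

**(a) Local form.** *Fix a $\sigma$-exciting design. There are $\delta_*,\eta_0,N_0,C>0$, depending only on the known data, on $\sigma$, and on upper bounds for $m$ and the $T_k$, such that the following holds. Suppose that $\eta\le\eta_0$, and fix $\hat\omega^{(0)}$ with $|\hat\omega^{(0)}-\omega^*|\le\delta_*$. Then, for all $N\ge N_0$ and $i\ge0$, the matrix $A_i$ has full column rank and*

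$$|\hat\omega^{(i)}-\omega^*|+\|\hat V^{(i)}-V^*\|_\infty\le C\big(\eta+\epsilon_N+2^{-2^i}\big). \tag{7}$$

*The numbers $\epsilon_N\ge0$ may depend on the system, the design and $\hat\omega^{(0)}$, but not on $i$. They satisfy*

$$\sum_{N=M}^{2M-1}\epsilon_N^2\le M^{-2b}\qquad\text{for every }M\ge N_0. \tag{8}$$

**(b) Global form.** *Let Assumption 3 also hold. For suitable parameters of the start-up procedure, use its design and set $\hat\omega^{(0)}=\bar\omega$. Then the conclusions of (a) hold whenever $\eta\le\eta_0$. Here $\eta_0,N_0,C$, the parameters, and the bound on the number of start-up samples depend only on the known data.*

The proof is in Appendix D. Taking $M=N$ in (8) gives $\epsilon_N\le N^{-b}$, the rate of Cao and Pan. By Markov's inequality, all but a fraction $\beta$ of the sample sizes in $[M,2M)$ satisfy the better bound $\epsilon_N\le\beta^{-1/2}M^{-b-1/2}$.

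For on-policy IntRL, the Sobolev bound in Assumption 2 is needed only for the utility $l$, as in their work. With the trapezoidal rule in place of BQ, both forms of (7) hold with $\epsilon_N=N^{-2}$. Appendix D verifies these two remarks.

**Corollary 1 (Value Error and Closed-Loop Cost).** *In Theorem 3(b), let $\eta=0$ and let $M$ exceed a constant. Draw $N$ uniformly from $\{M,\dots,2M-1\}$, and run $i\ge\log_2((b+1)\log_2N)$ iterations. Then*

$$\big(\mathbb E\|\hat V^{(i)}-V^*\|_\infty^2\big)^{1/2}\le CM^{-b-1/2}.$$

*Suppose also that $\|S(x)\|\le Lq(x)$ on $\Omega$. Then $\hat u=u_{\hat\omega^{(i)}}$ keeps $\{x\in\Omega:V^*(x)\le c\}$ invariant and drives every state in it to the origin. On this set,*

$$\mathbb E\,J(x,\hat u)-V^*(x)\le CM^{-2b-1}V^*(x).$$

The extra condition holds for a suitable $L$ if $\nabla\phi(0)=0$ and $q$ is bounded below by a positive multiple of $|x|^2$. The squaring of the error in the cost is familiar from certainty-equivalent control (Mania et al., 2019).

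### 3.4 Optimality of the Rates

Lower bounds for quadrature do not transfer directly to IntRL. The learner sees the whole state, chooses its experiments, and knows that $V^*$ lies in a fixed finite-dimensional space. The next theorem shows that these advantages do not improve the worst-case exponents.

An *$m$-window learner* first chooses a sample size $N\ge2$. It then runs at most $m$ windows with adaptively chosen initial states and inputs, and observes $N$ exact, evenly spaced states on each. Finally it outputs a number $\hat v$. Its decisions may be arbitrary measurable functions of its observations and of a random seed.

**Theorem 4 (Lower Bounds for All Learners).** *For each integer $b\ge2$, there are known data with $n_x=3$ and $n_\phi=2$, a state $x^\circ$, a constant $c_b>0$, and a family $\mathcal F$ of internal dynamics satisfying Assumptions 1–3 with $\eta=0$, such that the following holds for every $m$-window learner.*

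**(a)** *If $N$ is deterministic, then for some $f\in\mathcal F$,*

$$\mathbb P\big(|\hat v-V^*(x^\circ)|\ge c_b\,m^{-b-1}N^{-b}\big)\ge\tfrac14 .$$

**(b)** *If $N$ is random and $N\le M$, then for some $f\in\mathcal F$,*

$$\mathbb P\big(|\hat v-V^*(x^\circ)|\ge c_b\,m^{-b-1}M^{-b-1/2}\big)\ge\tfrac14 .$$

The proof is in Appendix E. It embeds the classical bump-function method (Novak, 1988) in a family of dynamics whose value functions remain polynomial.

Start-up followed by single-batch IntRL uses a bounded number of windows. Its two sampling grids lie in a common grid with $(N_1-1)(N-1)$ cells, where $N_1$ is a constant. It is therefore a learner of the above kind, and it attains both orders in Theorem 4.

## 4 Examples

We verify the assumptions for the two types of task studied by Cao and Pan. In both, $\Omega$ is the closed unit ball, $\Omega_0$ is the closed ball of radius $1/2$, and $\phi$ lists the distinct quadratic monomials. All functions are smooth, so Assumption 2 holds for every $b$. There is a constant $C_0$ with $|f+gu_\nu|\le C_0|x|$ on $\Omega$ for $|\nu|\le B+1$. Hence Assumption 3(1) holds for $\Delta T\le(\ln2)/C_0$. Assumption 3(3) and the bound $\|S\|\le Lq$ hold after enlarging $L$.

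**Example 1 (Linear System).** For a stabilizable linear system with positive definite quadratic cost, $V^*(x)=x^\top P^*x$ and $\eta=0$. Any $0<c\le\lambda_{\min}(P^*)/16$ is valid. Theorem 3(b) and Corollary 1 apply even if the open-loop system is unstable and no stabilizing gain is known.

**Example 2 (Nonlinear System).** Consider the system of Vrabie and Lewis (2009),

$$\dot x_1=-x_1+x_2,\qquad \dot x_2=-\tfrac12(x_1+x_2)+\tfrac12x_2\sin^2x_1+u\sin x_1,$$

with $l=|x|^2+u^2$. Here $V^*=\frac12x_1^2+x_2^2$, so $\eta=0$ and $c=1/32$ is valid. The same conclusions apply, whether or not the intermediate policies have quadratic value functions.

## 5 Conclusion and Discussion

With resets and a basis that represents $V^*$, IntRL can be initialized from a bounded amount of data. Its value error then has minimax exponent $b$ for a prescribed sample size and $b+1/2$ for a random one.

The results have several limits. We assume more derivatives of the known functions than Cao and Pan state, and we treat noiseless samples. The start-up uses known bounds and solves nonconvex problems, so we bound its samples but not its running time. The hard instances of Theorem 4 are pure PEV problems, with $g=0$ and the equilibrium on the boundary of $\Omega$. Smaller classes may allow faster rates, and we do not claim that the exponent $2b+1$ for the closed-loop cost is optimal.

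# Appendix

## A Proof of Lemma 1

Along a window with policy $u_\nu$, we have $\frac{d}{dt}V_\omega=\nabla V_\omega^\top f-2\omega^\top S\nu$. Since $G(V_\omega)=\nabla V_\omega^\top f-\omega^\top S\omega+q$, it follows that

$$G(V_\omega)=\frac{d}{dt}V_\omega+l(x,u_\nu)-(\omega-\nu)^\top S(\omega-\nu). \tag{9}$$

Integrating gives the first claim.

Each $\hat r_k$ is quadratic with Hessian $-2\hat D_k$. Therefore

$$\hat r(\omega^*)=\hat r(\hat\omega^{(i)})+A_ie-(e^\top\hat D_ke)_k .$$

Apply $A_i^+$, and use $A_i^+A_i=I$ and (3). This gives (4). ∎

## B Proofs of Lemma 2 and Theorem 1

We first bound the cost of a window from below. There are constants $C_\phi,C_f>0$ such that $|\phi(x)|\le C_\phi|x|$ on $\Omega$ and $|\dot x|\le C_f$ on every window. Suppose that $|\phi(x(0))|\ge s>0$. Then $|x(t)|\ge s/(2C_\phi)$ for $t\le\min\{\Delta T,s/(2C_\phi C_f)\}$, and so

$$\xi\ge\mu(s):=\min\Big\{\Delta T,\frac{s}{2C_\phi C_f}\Big\}\cdot\min\Big\{q(x):x\in\Omega,\ |x|\ge\frac{s}{2C_\phi}\Big\}>0. \tag{10}$$

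If the last set is empty, no such window exists, and we put $\mu(s)=1$.

**Proof of Lemma 2.** Write $\varrho=\varrho(\omega,\nu)$. Since $U_\nu(x_0)<U_\omega(x_0)\le\kappa+3c$, we have $V_\nu(x_0)<3c$. Hence $x_0\in\Omega_0$ and $U_\nu(x_0)=\kappa+V_\nu(x_0)$. Moreover,

$$V_\omega(x_0)-V_\nu(x_0)\ge U_\omega(x_0)-U_\nu(x_0)\ge\varepsilon .$$

Thus $|\phi(x_0)|\ge\varepsilon/(2B)$, and (10) gives $\xi\ge\mu(\varepsilon/(2B))$.

Let $x'\in\Omega$ be the endpoint of the window. By (2) and $D\succeq0$,

$$V_\nu(x')=V_\nu(x_0)-\xi+r(\nu),\qquad V_\omega(x')\ge V_\omega(x_0)-\xi+r(\omega).$$

We use $U_\nu\le\kappa+V_\nu$ in the first relation. In the second we use $\min\{a-d,3c\}\ge\min\{a,3c\}-d$ for $d\ge0$. This gives

$$U_\nu(x')\le U_\nu(x_0)-\xi+|r(\nu)|,\qquad U_\omega(x')\ge U_\omega(x_0)-\xi-|r(\omega)|.$$

Now $U_\omega(x')\le\varrho U_\nu(x')$ and $U_\omega(x_0)=\varrho U_\nu(x_0)$. Consequently,

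$$(\varrho-1)\xi\le|r(\omega)|+\varrho|r(\nu)|.$$

Dividing by $\varrho$ shows that $|r(\omega)|+|r(\nu)|\ge(1-1/\varrho)\xi\ge\varepsilon\xi/2$. The lemma follows with $\gamma=\frac{\varepsilon}{4}\mu(\varepsilon/(2B))$. ∎

Both steps of the procedure terminate by the following standard count.

**Lemma 3 (Determinant Count).** *Let $a_j,z_j\in\mathbb R^p$, $1\le j\le n$, satisfy*

$$|a_j|\le C_a,\qquad |z_j|\le C_z,\qquad |a_j^\top z_j|\ge\gamma>0,\qquad \sum_{k<j}(a_k^\top z_j)^2\le\gamma^2/2.$$

*Then $n\le4p\log_2(2C_aC_z/\gamma)$.*

*Proof.* Put $\lambda=\gamma^2/(2C_z^2)$ and $\Sigma_j=\lambda I+\sum_{k\le j}a_ka_k^\top$. Then $z_j^\top\Sigma_{j-1}z_j\le\gamma^2$. Cauchy–Schwarz gives $a_j^\top\Sigma_{j-1}^{-1}a_j\ge1$, so $\det\Sigma_j\ge2\det\Sigma_{j-1}$. Bounding the determinant by the trace yields

$$2^n\lambda^p\le(\lambda+nC_a^2/p)^p.$$

With $t=n/p$ and $X=C_a^2/\lambda\ge2$, we get $2^t\le(1+t)X\le2^{1+t/2}X$. Hence $t\le2\log_2(2X)$, which is the claim. ∎

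**Proof of Theorem 1.** Define

$$s_0=\frac1{2\kappa L},\qquad \mu_0=\mu(s_0),\qquad \sigma_1=\frac{s_0\mu_0}{2},\qquad \sigma=\min\{1,\sigma_1/2\}.$$

These numbers do not depend on $\delta$. It suffices to treat $\delta$ below a constant. We require $\eta_1\le c$. Then $\omega^*\in\mathcal W$, and $V_{\omega^*}\le2c$ on $\Omega_c:=\{x\in\Omega:V^*(x)\le c\}$.

*Step 1 terminates.* Choose $\varepsilon\in(0,1]$ with $2\kappa\varepsilon<c$ and $2\kappa L\varepsilon\le\delta$. Take $\gamma$ from Lemma 2.

Each residual has the form $r_j(\omega)=a_j^\top z(\omega)$, where $z(\omega)$ lists the $p=\binom{n_\phi+2}{2}$ monomials of degree at most two. There are constants with $|a_j|\le C_a$ for every window and $|z(\omega)|\le C_z$ on $\mathcal W$. We may assume $C_aC_z\ge\gamma$. Put

$$m_0=\lfloor4p\log_2(2C_aC_z/\gamma)\rfloor,\qquad \tau=\gamma/\sqrt{8m_0}.$$

The integrands in (2) have uniformly bounded Lipschitz norms. By (6), we can choose $N_1$ so that $|\hat r-r|\le\tau/2$ on $\mathcal W$ for every window. We also require $\eta_1\Delta T\le\tau/2$. Then $\omega^*$ is never deleted, and every remaining candidate satisfies $|r_k|\le2\tau$ on all earlier windows.

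Suppose that Step 1 ran $m_0+1$ windows. For each $j\le m_0+1$, Lemma 2 gives a candidate $\omega_j$, still present before window $j$, with $|r_j(\omega_j)|\ge\gamma$. It also satisfies

$$\sum_{k<j}r_k(\omega_j)^2\le4m_0\tau^2=\gamma^2/2.$$

This contradicts Lemma 3.

*Step 1 is accurate.* At termination, both $\varrho(\bar\omega,\omega^*)$ and $\varrho(\omega^*,\bar\omega)$ are below $1+\varepsilon$. Hence $\|U_{\bar\omega}-U_{\omega^*}\|_\infty\le2\kappa\varepsilon<c$. On $\Omega_c$ we have $U_{\omega^*}\le\kappa+2c$, so neither truncation is active there. Thus $|V_{\bar\omega}-V_{\omega^*}|\le2\kappa\varepsilon$ on $\Omega_c$. Assumption 3(3) gives $|\bar\omega-\omega^*|\le\delta$.

*Step 2 terminates.* Let $X=\{x\in\Omega:V_{\bar\omega}(x)\le5c/2\}$. This compact set lies in $\Omega_0$ because $\bar\omega\in\mathcal W$. It contains $\Omega_c$ once $\delta\max_\Omega|\phi|\le c/2$. By Lemma 1, every window satisfies $|r(\bar\omega)|\le\Delta T(\eta+C\delta)$. We take $\delta$ and $\eta_1$ so small that this is at most $\mu_0/2$.

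Consider a round with unit vector $v$, maximizer $x_k$, and maximum $s=\max_X|V_v|/U_{\bar\omega}$. Assumption 3(3) gives $s\ge s_0$. Hence $|\phi(x_k)|\ge|V_v(x_k)|\ge s_0$, and $\xi\ge\mu_0$ by (10). The endpoint $x'$ of the window satisfies

$$V_{\bar\omega}(x')=V_{\bar\omega}(x_k)-\xi+r(\bar\omega)\le V_{\bar\omega}(x_k)-\mu_0/2 .$$

So $x'\in X$. Since $U_{\bar\omega}=\kappa+V_{\bar\omega}$ on $X$, we obtain

$$|\theta_k^\top v|\ge|V_v(x_k)|-|V_v(x')|\ge s\big(U_{\bar\omega}(x_k)-U_{\bar\omega}(x')\big)\ge\sigma_1 .$$

By Lemma 3, the number of rounds is at most $\bar m=\lfloor4n_\phi\log_2(4\max_\Omega|\phi|/\sigma_1)\rfloor$. Set $m_1=m_0+\bar m$.

*The design is exciting.* At termination, $|\Theta(\bar\omega)v|\ge\sigma_1|v|/\sqrt2$ for all $v$. The trajectories required in Definition 1 stay in $\Omega$ by Assumption 3(1). Gronwall's inequality gives $\|\Theta(\bar\omega)-\Theta(\omega^*)\|\le C\sqrt{\bar m}\,\delta$. For $\delta$ below a constant, it follows that $|\Theta(\omega^*)v|\ge\sigma|v|$. ∎

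## C Proof of Theorem 2

Rescale time, and $\rho$ with it, so that $\Delta T=1$. Put $h=1/(N-1)$. The reproducing kernel Hilbert space of the kernel is $\mathcal H=W_2^b(\mathbb R)$ (Wendland, 2004, Chapter 10). Up to a factor that does not affect $Q_N$, its inner product is

$$\langle F,z\rangle=\sum_{j=0}^b\binom bj\rho^{2j-2b}\int_{\mathbb R}F^{(j)}z^{(j)} .$$

Write $\|\cdot\|$ for its norm. We extend integrands from $[0,1]$ by a fixed bounded extension operator.

Let $Z\subset\mathcal H$ consist of the functions that vanish at the nodes. Kernel interpolation is the orthogonal projection onto $Z^\perp$. Hence $E_NF=\langle F,e\rangle$, where $e\in Z$ is determined by

$$\langle e,z\rangle=\int_0^1z\qquad\text{for all }z\in Z. \tag{11}$$

Let $z\in Z$. By Rolle's theorem, each of $z,z',\dots,z^{(b-1)}$ has a zero in any union of $b$ consecutive grid cells. Cover $[0,1]$ by such unions with overlap at most two, and apply Poincaré's inequality repeatedly on each. This gives

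$$\|z^{(j)}\|_{L_2(0,1)}\le Ch^{b-j}\|z\|,\qquad 0\le j\le b. \tag{12}$$

**An approximation of $e$.** We use the classical periodic Bernoulli functions

$$\psi_j(t)=-\sum_{k\ne0}(2\pi\mathrm ik)^{-j}e^{2\pi\mathrm ikt}.$$

They satisfy $\psi_{j+1}'=\psi_j$ for $j\ge1$, and $\psi_1(t)=t-\frac12$ on $(0,1)$. Define

$$p(t)=(-1)^bh^{2b}\big(\psi_{2b}(t/h)-\psi_{2b}(0)\big).$$

Then $p$ vanishes on $h\mathbb Z$, and $|p^{(j)}|\le Ch^{2b-j}$ for $j\le b$. For compactly supported $y\in\mathcal H$, integration by parts gives

$$\int p^{(b)}y^{(b)}=-\int h\,\psi_1(t/h)\,y'(t)\,dt=\int y-h\sum_{j\in\mathbb Z}y(jh). \tag{13}$$

Choose a smooth $\chi$ with values in $[0,1]$, supported in $[0,1]$ and equal to one on $[h,1-h]$, such that $|\chi^{(j)}|\le Ch^{-j}$ for $j\le b$. Then $e_0=\chi p$ lies in $Z$ and satisfies $|e_0^{(j)}|\le Ch^{2b-j}$.

For any $F\in\mathcal H$, the terms with $j<b$ contribute at most $Ch^{b+1}\|F\|$ to $\langle F,e_0\rangle$. On $[0,1]$, the difference $e_0^{(b)}-p^{(b)}$ is $O(h^b)$ and is supported in the two end cells. By Cauchy–Schwarz,

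$$\Big|\langle F,e_0\rangle-\int_0^1F^{(b)}p^{(b)}\Big|\le Ch^{b+1/2}\|F\|. \tag{14}$$

Now let $z\in Z$. By (12), $\|(\chi z)^{(b)}\|_{L_2}\le C\|z\|$. On $[0,1]$, the functions $z^{(b)}$ and $(\chi z)^{(b)}$ differ only in the end cells. Writing $\simeq$ for equality up to $Ch^{b+1/2}\|z\|$, we obtain

$$\langle z,e_0\rangle\simeq\int_0^1z^{(b)}p^{(b)}\simeq\int(\chi z)^{(b)}p^{(b)}=\int\chi z\simeq\int_0^1z .$$

The equality is (13), since $\chi z$ vanishes on $h\mathbb Z$. The last step uses (12) with $j=0$. Comparing with (11) and taking $z=e-e_0$ gives

$$\|e-e_0\|\le Ch^{b+1/2}. \tag{15}$$

**Proof of (5).** Let $F_j=\int_0^1F^{(b)}(t)e^{2\pi\mathrm ijt}\,dt$. Since $p^{(b)}(t)=(-1)^bh^b\psi_b(t/h)$, estimates (14) and (15) give

$$|E_NF|\le h^b\sum_{k\ne0}|2\pi k|^{-b}\,|F_{k(N-1)}|+Ch^{b+1/2}\|F\|.$$

For each $k\ne0$, Bessel's inequality gives $\sum_N|F_{k(N-1)}|^2\le\|F\|^2$. By Minkowski's inequality,

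$$\Big(\sum_{N=M}^{2M-1}|E_NF|^2\Big)^{1/2}\le(M-1)^{-b}\|F\|\sum_{k\ne0}|2\pi k|^{-b}+C\sqrt M\,(M-1)^{-b-1/2}\|F\|.$$

The series converges because $b\ge2$, and (5) follows. In particular, $|E_NF|\le Ch^b\|F\|$.

**Proof of (6).** Take a smooth bump $\beta$ supported in $(-\frac12,\frac12)$ with $\beta(0)=1$. Put

$$\tilde F(t)=\sum_{j=0}^{N-1}F(jh)\,\beta(t/h-j).$$

Then $\|\tilde F\|\le Ch^{-b}\|F\|_\infty$ and $Q_NF=Q_N\tilde F=\int_0^1\tilde F-E_N\tilde F$. This proves the first bound.

For the second, extend $F$ to a function supported in $[-1,2]$ with comparable Lipschitz norm, and mollify it at scale $h$. The result $F_h$ satisfies

$$\|F-F_h\|_\infty\le Ch\|F\|_{\rm Lip},\qquad \|F_h\|\le Ch^{1-b}\|F\|_{\rm Lip}.$$

Apply the first bound to $F-F_h$ and the Sobolev bound to $F_h$. ∎

## D Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3(a).** Constants in this proof have the dependence stated in part (a).

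*Dependence on the policy.* For $|\nu-\omega^*|\le\sigma$, let $x_{k,\nu}$ be the $k$th window under $u_\nu$. For two such parameters, Gronwall's inequality and the differential equation give

$$\|x_{k,\nu}-x_{k,\nu'}\|_\infty+\|\dot x_{k,\nu}-\dot x_{k,\nu'}\|_\infty\le C|\nu-\nu'|. \tag{16}$$

Define

$$\Lambda(x,\nu)=q(x)+\nu^\top S(x)\nu-(\omega^*-\nu)^\top S(x)(\omega^*-\nu),$$

$$F_{k,\nu}(t)=\Lambda(x_{k,\nu}(t),\nu),\qquad \mathcal E_N(\nu)=\Big(\sum_{k}|E_NF_{k,\nu}|^2\Big)^{1/2}.$$

For data collected under $u_\nu$, we have $\hat r_k(\omega^*)=r_k(\omega^*)-E_NF_{k,\nu}$. For each fixed $\nu$, Assumption 2 and (5) give

$$\sum_{N=M}^{2M-1}\mathcal E_N(\nu)^2\le CM^{-2b},\qquad \mathcal E_N(\nu)\le C_2N^{-b}. \tag{17}$$

Both $\Lambda$ and $\nabla_x\Lambda$ are Lipschitz in $(x,\nu)$, and $\dot F_{k,\nu}=\nabla_x\Lambda^\top\dot x_{k,\nu}$. So (16) implies $\|F_{k,\nu}-F_{k,\nu'}\|_{\rm Lip}\le C|\nu-\nu'|$. By (6),

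$$\mathcal E_N(\nu)\le\mathcal E_N(\omega^*)+CN^{-1}|\nu-\omega^*|. \tag{18}$$

*One iteration.* Put $d_i=|\hat\omega^{(i)}-\omega^*|$, and suppose that $d_0,\dots,d_i\le\delta_*\le\sigma$. The $k$th row of $A_i$ is

$$\theta_k^\top+2(\hat\omega^{(i)}-\nu^{(i)})^\top\hat D_k,$$

and $\|\hat D_k\|\le C$ by (6). Together with (16), this gives $\|A_i-\Theta(\omega^*)\|\le C\delta_*$. Choose $\delta_*$ so that the right side is at most $\sigma/2$. Then $A_i$ has full column rank and $\|A_i^+\|\le2/\sigma$. Lemma 1 yields

$$d_{i+1}\le C_1\big(d_i^2+\eta+\mathcal E_N(\nu^{(i)})\big), \tag{19}$$

where $C_1\ge1$ does not depend on $\delta_*$.

*A first bound.* Decrease $\delta_*$ so that $y_*:=C_1\delta_*\le1/8$. Choose $\eta_0\le1$ and $N_0\ge b+2$ so that

$$a:=C_1^2(\eta+C_2N^{-b})\le y_*/2.$$

Then $y_i=C_1d_i$ satisfies $y_{i+1}\le y_i^2+a\le y_*$. By induction, $d_i\le\delta_*$ and (19) hold for all $i$.

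Moreover, $y_{i+1}\le\max\{2y_i^2,2a\}$ and $8a^2\le2a$. A second induction gives $y_i\le\max\{2a,\frac12\,4^{-2^i}\}$. Therefore

$$d_i\le C\big(\eta+N^{-b}+4^{-2^i}\big). \tag{20}$$

*The sharp bound.* Let $\nu^\circ=\omega^*$ in the on-policy version and $\nu^\circ=\hat\omega^{(0)}$ in the single-batch version. In both cases $\nu^\circ$ does not depend on $N$, and

$$\mathcal E_N(\nu^{(i)})\le\mathcal E_N(\nu^\circ)+Cd_i/N.$$

This follows from (18) in the first case and is immediate in the second. Insert this inequality and (20) into (19). Since $2b\ge b+1$ and $4^{-2^i}=2^{-2^{i+1}}$, we get

$$d_{i+1}\le C\big(\eta+\mathcal E_N(\nu^\circ)+N^{-b-1}+2^{-2^{i+1}}\big).$$

Set $\epsilon_N=(\mathcal E_N(\nu^\circ)+N^{-b-1})/C_3$. By (17), condition (8) holds for a large enough constant $C_3$. Finally, $d_0\le1$ and $\|\hat V^{(i)}-V^*\|_\infty\le\eta+d_i\max_\Omega|\phi|$. This proves (7). ∎

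**Proof of Theorem 3(b).** Take $\sigma$ and $\bar m$ from Theorem 1. Part (a) gives one radius $\delta_*$ valid for all $\sigma$-exciting designs with $m\le\bar m$ and $T_k=0$. Apply Theorem 1 with $\delta=\delta_*$. This is not circular, because $\sigma$ and $\bar m$ do not depend on $\delta$. Decrease $\eta_0$ so that $\eta_0\le\eta_1$. The start-up does not use $N$, so its output is the same for all $N$, and part (a) applies. ∎

**The remarks after Theorem 3.** In the on-policy version, (6) shows that the last term of $\Lambda$ contributes at most $Cd_i^2$ to $\mathcal E_N(\nu^{(i)})$. It can therefore be absorbed in (19). The proof then runs with $\Lambda=l(x,u_\nu(x))$ and needs no other Sobolev bound.

The trapezoidal rule satisfies (6) and $|E_NF|\le CN^{-2}\|F\|_{W_2^2}$. These estimates suffice for Theorem 1 and for (20) with $b=2$.

**Proof of Corollary 1.** The choice of $i$ gives $2^{-2^i}\le N^{-b-1}$. By (7) and (8), $\mathbb E\,d_i^2\le CM^{-2b-1}$, which proves the first claim.

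We also have $d_i\le CM^{-b}$ for every outcome, so $Ld_i^2\le1/2$ for large $M$. Apply (9) with $\omega=\omega^*$ and $\nu=\hat\omega^{(i)}$. Since $G(V^*)=0$ and $\|S\|\le Lq\le Ll$,

$$\frac d{dt}V^*\le-(1-Ld_i^2)\,l(x,\hat u)\le-\tfrac12q(x)$$

while the state is in $\Omega$. A window starting in $\Omega_c\subseteq\Omega_0$ stays in $\Omega$, and hence in $\Omega_c$. Repeating this over consecutive windows proves invariance. Lyapunov's argument then gives convergence to the origin. Integrating the first inequality yields

$$J(x,\hat u)\le\frac{V^*(x)}{1-Ld_i^2}\le(1+2Ld_i^2)\,V^*(x).$$

Taking expectations completes the proof. ∎

## E Proof of Theorem 4

**The family.** Write $x=(z,y,w)$. Set $\lambda=b+2$, $\Delta T=1$, $g=0$, $R=1$, and

$$\Omega=\Omega_0=\{0\le z\le1,\ |y|\le z,\ |w|\le z\},$$

$$q=2\lambda z^2+(\lambda+1)zy-zw,\qquad \phi=\Big(\lambda z^2+zy,\ \frac{z^{\lambda+1}}{\lambda+1}\Big)^\top .$$

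On $\Omega$ we have $q\ge(\lambda-2)z^2\ge\frac23|x|^2$.

The family $\mathcal F$ is indexed by $\alpha\in[0,1]$ and by smooth $1$-periodic functions $P$ with $\|P^{(j)}\|_\infty\le1$ for $0\le j\le b$. Its dynamics is

$$\dot z=-z,\qquad \dot y=-\lambda y+w+\alpha z^\lambda,\qquad \dot w=-\lambda w+z^\lambda P'(-\ln z), \tag{21}$$

where the last term is defined as zero for $z\le0$. For $j\le b-1$, the $j$th derivative of that term is $O(z^{\lambda-j})$, uniformly in $P$. So $f\in C^{b-1}$, with bounds on $\Omega$ that are uniform over $\mathcal F$.

For $0<z\le1$, the ratios $Y=y/z$ and $W=w/z$ satisfy

$$\dot Y=-(\lambda-1)Y+W+\alpha z^{\lambda-1},\qquad \dot W=-(\lambda-1)W+z^{\lambda-1}P'(-\ln z).$$

Since $\lambda-1\ge3$, this field points strictly into the square $[-1,1]^2$. Thus $\Omega$ is invariant, and all its trajectories tend to the origin.

Direct differentiation gives $\frac d{dt}(\phi_1+\alpha\phi_2)=-q$. Hence $V^*=\phi_1+\alpha\phi_2$ for every $P$, and $\eta=0$ with $\omega^*=(1,\alpha)$. Assumptions 1–3 hold with $B=2$, $c=\lambda+2$, and $L$ depending only on $b$.

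At $x^\circ=(1,0,0)$ we have $V^*=\lambda+\alpha/(\lambda+1)$. It therefore suffices to bound the error of $\hat\alpha=(\lambda+1)(\hat v-\lambda)$.

**What a window reveals.** A window from the origin reveals nothing. For any other window, let $s_0=-\ln z(0)$, $\tilde y=y/z^\lambda$ and $\tilde w=w/z^\lambda$. Solving (21) gives $z(t)=e^{-s_0-t}$ and

$$\begin{aligned}\tilde w(t)&=\tilde w(0)+P(s_0+t)-P(s_0),\\ \tilde y(t)&=\tilde y(0)+t\big(\tilde w(0)-P(s_0)\big)+\int_{s_0}^{s_0+t}(P+\alpha).\end{aligned} \tag{22}$$

Let $h=1/(N-1)$. By (22), the samples depend on $(\alpha,P)$ only through the values of $P$ on $s_0+h\mathbb Z$ and the integrals of $P+\alpha$ between consecutive points of this set.

**Invisible perturbations.** In part (a), put $M=N-1$. In part (b), we may take $M$ to be an integer, and we replace $N-1$ by its largest multiple not exceeding $M$. This only gives the learner more samples. In both parts we then have $1/M\le h\le2/M$.

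Let $K=8mM$. Fix a nonzero smooth $\beta\ge0$ supported in $(0,1)$, with $\|\beta^{(j)}\|_\infty\le1$ for $0\le j\le b$, and put $\bar\beta=\int\beta$. For $a\in\mathbb R^K$, let $P_a$ be the $1$-periodic function given by

$$P_a(s)=K^{-b}\sum_{j=0}^{K-1}a_j\,\beta(Ks-j),\qquad 0\le s<1.$$

It is an allowed choice of $P$ whenever $a\in[-1,1]^K$.

Partition $\mathbb R$ into the $4m$ phase classes

$$I_k=h\mathbb Z+\Big[\frac{(k-1)h}{4m},\frac{kh}{4m}\Big),\qquad 1\le k\le4m.$$

Each component of $I_k$ has length at least $2/K$, so it contains a cell $[j/K,(j+1)/K)$. Select one cell in each of the $1/h$ components of $I_k$ in $[0,1)$. For $\alpha_0\in(0,1]$, let $d^k\in\mathbb R^K$ equal $-\alpha_0hK^{b+1}/\bar\beta$ at the selected cells and zero elsewhere. Then $P_{d^k}$ vanishes outside $I_k$, and its integral over each component of $I_k$ is $-\alpha_0h$.

Suppose that $s_0\notin I_k$. Then $s_0+h\mathbb Z$ misses $I_k$, and exactly one component of $I_k$ lies between any two consecutive points of it. By (22), the systems $(0,P_a)$ and $(\alpha_0,P_{a+d^k})$ give identical samples on this window.

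Call the class $k$ *unused* in a run if no window has $s_0\in I_k$. Induction over the windows gives the following fact.

> (∗) Fix the seed, and let $a$ and $a+d^k$ lie in $[-1,1]^K$. If $k$ is unused in the run on $(0,P_a)$, then the run on $(\alpha_0,P_{a+d^k})$ has the same observations and output.

Every run uses at most $m$ of the $4m$ classes. Under any distribution of runs with a given $h$, some class is therefore unused with probability at least $3/4$. We say that the learner *fails* if $|\hat\alpha-\alpha|\ge\alpha_0/2$.

**Part (a).** Take

$$\alpha_0=\bar\beta MK^{-b-1}=\bar\beta(8m)^{-b-1}M^{-b}.$$

Then $d^k\in[-1,1]^K$. Choose a class $k$ that is unused on the system $(0,0)$ with probability at least $3/4$ over the seed. For each such seed, (∗) shows that the learner fails on at least one of $(0,0)$ and $(\alpha_0,P_{d^k})$. One of the two failure probabilities is thus at least $3/8$.

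**Part (b).** Take

$$\alpha_0=\tfrac1{32}\bar\beta\sqrt M\,K^{-b-1}=\tfrac1{32}\bar\beta(8m)^{-b-1}M^{-b-1/2}.$$

The vector $d^k$ has at most $M$ nonzero entries, and $h\le2/M$. Hence $|d^k|\le1/16$.

Let $\mathbb P_0$ be the law on $\mathbb R^K$ with density $\Psi^2$, where

$$\Psi(a)=\prod_j\cos(\pi a_j/2)\,\mathbf 1_{\{|a_j|\le1\}}.$$

The function $\Psi$ lies in $W_2^1(\mathbb R^K)$ and has unit $L_2$ norm. Its partial derivatives are orthogonal in $L_2$, and each has norm $\pi/2$. By Cauchy–Schwarz, every measurable set $\mathcal A$ satisfies

$$|\mathbb P_0(\mathcal A+d^k)-\mathbb P_0(\mathcal A)|\le\|\Psi(\cdot+d^k)-\Psi\|_{L_2}\le\frac\pi2|d^k|<\frac18 . \tag{23}$$

Fix the seed, which also fixes $N$, and draw $a\sim\mathbb P_0$. Let $p_0$ and $p_1$ be the failure probabilities on $(0,P_a)$ and $(\alpha_0,P_a)$. Choose a class $k$ that is unused on $(0,P_a)$ with probability at least $3/4$.

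Let $\mathcal A$ be the set of $a\in[-1,1]^K$ for which the run on $(0,P_a)$ leaves $k$ unused and does not fail. Then $\mathbb P_0(\mathcal A)\ge3/4-p_0$. By (∗), the learner fails on $(\alpha_0,P_{a'})$ for every $a'\in(\mathcal A+d^k)\cap[-1,1]^K$. By (23), $p_1\ge5/8-p_0$.

Neither $\mathbb P_0$ nor $\alpha_0$ depends on the seed. We may therefore average over the seed, over $a\sim\mathbb P_0$, and over $\alpha$ uniform on $\{0,\alpha_0\}$. The resulting failure probability is at least $5/16$, so some fixed system has failure probability at least $1/4$.

Both parts follow with $c_b=\bar\beta\,8^{-b-1}/(64(\lambda+1))$. ∎
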